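# Reflection Points of the Beta Density Via Power Sums

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Reflection Points of the Beta Density Via Power Sums.** The patchwork–rejection generator of Zechner and Stadlober [8] for beta$(p,q)$ distributions with $p>1$, $q>1$ rests on a lemma which supplies valid reflection points in three parameter regions. The original proof discusses a quartic inequality case by case and concludes one region with a numerical table. We give a short analytic proof of the whole lemma, including the explicit description of the regions. After division by a positive factor, the quartic becomes a power series none of whose coefficients is positive.

*AMS Subject Classification:* 65C10, 26D05.

*Keywords and Phrases:* Beta distribution, patchwork rejection, point of inflection, power sums.

**Spiegelungspunkte der Betadichte mittels Potenzsummen.** Der Patchwork–Generator von Zechner und Stadlober [8] für Beta$(p,q)$–Verteilungen mit $p>1$, $q>1$ beruht auf einem Lemma, das in drei Parameterbereichen zulässige Spiegelungspunkte liefert. Der ursprüngliche Beweis untersucht eine Ungleichung vierten Grades und stützt sich in einem Bereich auf eine numerische Tabelle. Wir beweisen das ganze Lemma, einschließlich der expliziten Beschreibung der Bereiche, kurz und rein analytisch. Nach Division durch einen positiven Faktor entsteht eine Potenzreihe ohne positive Koeffizienten.

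## 1 Introduction

The beta density with parameters $p>1$ and $q>1$ is bounded and unimodal, which makes it well suited to rejection sampling. Fast generators of this kind were given by Cheng [1], Schmeiser & Babu [6] and Sakasegawa [5]; for the general theory see Devroye [2].

Patchwork methods rearrange the area under the density before sampling from it; see Kemp [3] and Stadlober & Zechner [7]. Minh [4] used point reflections for this purpose in the gamma case, and Zechner & Stadlober [8] carried his idea over to the beta distribution. The reflected piece must not overlap the area that stays in place. The main theoretical result of [8], Lemma 1 of that paper, names reflection points which guarantee this.

The only earlier proof known to us is the one in the appendix of [8]. It studies a quartic polynomial in three parameter regions, each divided into subcases. In the third region it passes to a discriminant and compares a root with the proposed bound numerically, on a grid of parameters. The step from the stated bounds to all larger abscissas is left without a formal proof.

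We keep the sufficient condition of [8], but do not clear its denominators. It then consists of three geometric series, whose coefficients are governed by a sum of two $n$-th powers. Only the exponents $n=1$ and $n=3$ require any calculation. No extrema of the quartic, discriminants or numerical values are needed, and all abscissas between the bounds and the mode are treated at once. Inspecting Taylor coefficients and using the convexity of power sums are classical devices. The statement and the bounds belong to [8], but no result of that paper is assumed.

Section 2 recalls the reflection condition and states the result. The power sums are introduced in Section 3, and the appendix contains the proof.

## 2 Reflection Points

### 2.1 General Condition

Put $a=p-1>0$, $b=q-1>0$ and $s=a+b$. Up to a constant factor the density is

$$f(x)=x^a(1-x)^b,\qquad 0\le x\le 1,$$

with mode $m=a/s$. Let $m/2\le x<m$, and reflect the top of the area under $f$ over $[x,m]$ at the point $(x,f(x))$. The image does not overlap the area under $f$ if

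$$f(x+z)+f(x-z)\le 2f(x),\qquad 0\le z\le m-x. \tag{1}$$

Write $g=(\ln f')'$ on $(0,m)$. As observed in [8], a sufficient condition for (1) is

$$g(x+z)+g(x-z)\le 0,\qquad 0\le z<m-x. \tag{2}$$

Indeed, one integration with respect to $z$ gives $f'(x+z)\le f'(x-z)$, and a second gives (1).

### 2.2 Bounds for the Beta Distribution

From $f'(x)=s\,x^{a-1}(1-x)^{b-1}(m-x)$ we obtain

$$g(x)=\frac{a-1}{x}-\frac{b-1}{1-x}-\frac1{m-x}=\frac{(s-1)(m-x)^2-m(1-m)}{x(1-x)(m-x)}, \tag{3}$$

and hence

$$\frac{g(x+z)+g(x-z)}2=\frac{(a-1)x}{x^2-z^2}-\frac{(b-1)(1-x)}{(1-x)^2-z^2}-\frac{m-x}{(m-x)^2-z^2}. \tag{4}$$

The three denominators are positive for $0\le z<m-x$. Multiplying by their product, and including the end point by continuity, turns (2) into the equivalent inequality (10) of [8]:

$$A(x)z^4-B(x)z^2+C(x)\le 0,\qquad 0\le z\le m-x, \tag{5}$$

where

$$\begin{aligned}
A(x)&=(s-1)(x-1+m),\\
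B(x)&=2(s-1)x^3-2(m+1)(s-1)x^2+m\big((3-m)s-2m\big)x-m(1-m)(ms+1),\\
C(x)&=x(1-x)(m-x)\big((s-1)x^2-2m(s-1)x+m(ms-1)\big).
\end{aligned}$$

These polynomials serve only to state the result.

For $a>1$, formula (3) shows that $f$ has exactly one point of inflection $w$ in $(0,m)$, denoted by $x_{wl}$ in [8]. This point and the zero $z_2$ of the tangent there are

$$w=m-\sqrt{\frac{m(1-m)}{s-1}},\qquad z_2=w-\frac{f(w)}{f'(w)}=w-\frac{w(1-w)}{s(m-w)}. \tag{6}$$

For $a\le 1$ we set $w=0$, which agrees with the first formula at $a=1$. Finally, let

$$E=(s-6)w-ms+3,$$

$$a_1=\frac{1-b+\sqrt{b^2+14b+1}}2,\qquad a_2=\frac{-(b+3)^2+(b-3)\sqrt{b^2+54b+9}}{2(b-9)}.$$

At $b=9$ we give $a_2$ its limiting value $9/2$.

**Theorem 1** (Lemma 1 of Zechner & Stadlober [8]). *Let $a>0$, $b>0$ and $x<m$. Then (5), and therefore (1), holds for*

(i) *$x\ge m/2$, if $w\le m/2$ and $a\le 2$. This parameter region is $a\le\min(a_1,2)$.*

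(ii) *$x\ge w$, if $w\ge m/2$ and $E\le 0$. This parameter region is $a\ge\max(a_1,a_2)$.*

(iii) *$x\ge (z_2+m)/2$, if $a>2$ and at least one of $w<m/2$, $E>0$ holds. This parameter region is $2<a<a_2$.*

**Remark.** As noted in [8], the bounds in (i) and (ii) cannot be lowered. The reflected interval stays in $[0,1]$ only if $x\ge m/2$, and (2) at $z=0$ requires $x\ge w$. Reflection points to the right of the mode are obtained by exchanging $a$ with $b$ and $x$ with $1-x$.

## 3 The Power Sum Method

### 3.1 Expansion of the Condition

For $0<x<m$ define

$$u=u(x)=\frac{x}{1-x},\qquad v=v(x)=\frac{x}{m-x},\qquad S_n(x)=(b-1)u^n+v^n.$$

Both $u$ and $v$ increase with $x$. Moreover $0<u<v$, and $v\ge 1$ exactly when $x\ge m/2$.

Let $m/2\le x<m$ and $0\le z<m-x$. Each fraction in (4) is then the sum of a convergent geometric series in $z^2$, and

$$\frac{g(x+z)+g(x-z)}2=\sum_{n=1,3,5,\dots}\big(a-1-S_n(x)\big)\frac{z^{n-1}}{x^n}.$$

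So (2) and (5) hold as soon as

$$S_n(x)\ge a-1\qquad\text{for all odd } n\ge 1. \tag{7}$$

The exponent $n=1$ is immediate. We have $S_1(x)=bu+(v-u)>0$, which suffices for $a\le 1$. For $a>1$ we use $a-1-S_1(x)=x\,g(x)$ and (3). Together these give

$$S_1(x)\ge a-1\ \text{ for } x\ge w,\qquad\quad S_1(w)=a-1\ \text{ if } a>1. \tag{8}$$

### 3.2 The Point of Inflection

The quantities in Theorem 1 take a simple form in terms of the logarithmic slope of $f$ at $w$.

**Lemma 2.** *Let $a>1$, $u_0=u(w)$, $v_0=v(w)$ and $k=wf'(w)/f(w)=a-bu_0$. Then $k>1$ and*

$$k^2=a+bu_0^2,\qquad v_0=k+u_0-1,\qquad z_2=w\Big(1-\frac1k\Big), \tag{9}$$

$$-E=(1-w)(k+3u_0-3), \tag{10}$$

$$S_3(w)-S_1(w)=(k-1)(k+u_0)(k+3u_0-3). \tag{11}$$

*In particular, $E\le 0$ if and only if $S_3(w)\ge S_1(w)$.*

*Proof.* Since $f''(w)=0$, at the point $w$ we have

$$(f'/f)^2=-(f'/f)'=\frac{a}{w^2}+\frac{b}{(1-w)^2}.$$

This is the first identity in (9). As $k$ is positive, it gives $k>1$. The second identity restates $S_1(w)=a-1$, and the third restates (6).

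Equation (10) follows from $(1-w)k=a-sw$ and $(1-w)(1-u_0)=1-2w$.

For (11), subtract $k=a-bu_0$ from the first identity in (9):

$$k^2-k=bu_0(1+u_0). \tag{12}$$

Hence $(b-1)u_0(u_0+1)=(k+u_0)(k-u_0-1)$. Using also $v_0+1=k+u_0$, we find

$$\begin{aligned}
S_3(w)-S_1(w)&=(b-1)u_0(u_0+1)(u_0-1)+(v_0+1)v_0(v_0-1)\\
&=(k+u_0)\big[(k-u_0-1)(u_0-1)+(k+u_0-1)(k+u_0-2)\big]\\
&=(k+u_0)(k-1)(k+3u_0-3).\qquad\square
\end{aligned}$$

## 4 Appendix

**Proof of Theorem 1**

In all three cases

$$x\ge\max(m/2,\,w). \tag{13}$$

This is clear in (i) and (ii). In (iii) we have $z_2>0$ by (9), so $x>m/2$. This settles the alternative $w<m/2$. If instead $E>0$, then $u_0<1$ by (10), so $v_0<k$ by (9). Since $m=w(1+1/v_0)$, it follows that $z_2+m=w(2+1/v_0-1/k)>2w$.

By (13) and (8), we have $v=v(x)\ge 1$ and $S_1(x)\ge a-1$. It remains to verify (7) for $n\ge 3$.

If $b\le 1$, then $u<v$ and $S_1(x)>0$ give

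$$S_n(x)\ge v^{n-1}S_1(x)\ge S_1(x)\ge a-1$$

in all three cases at once. So let $b>1$. Then $S_n(x)\ge v^n\ge v^3$ for $n\ge 3$.

*Case (i):*

Here $v^3\ge 1\ge a-1$.

*Case (ii):*

Since $w>0$, we have $a>1$, and Lemma 2 gives $S_3(w)\ge S_1(w)=a-1$. As a positive combination of exponentials, $S_n(w)$ is a convex function of the real variable $n$. It is therefore nondecreasing for $n\ge 3$. Since $S_n$ also increases with $x$,

$$S_n(x)\ge S_n(w)\ge S_3(w)\ge a-1.$$

*Case (iii):*

By (9) we have $w/m=1-1/(k+u_0)>1-1/k$, and so $z_2/m>(1-1/k)^2$. Put $r=k-\frac12$. From $x\ge(z_2+m)/2$ we get

$$v\ \ge\ \frac{m+z_2}{m-z_2}\ >\ \frac{k^2+(k-1)^2}{2k-1}\ =\ r+\frac1{4r}.$$

Thus $v>r$ and $v^2>r^2+\frac12$. Because $(v-1)^2(v+1)\ge 0$ and $k^2>a$,

$$v^3\ \ge\ v^2+v-1\ >\ r^2+r-\tfrac12\ =\ k^2-\tfrac34\ >\ a-1.$$

This proves (7), and hence (5) and (1), in every case.

*The explicit form of the regions:*

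Fix $b>0$. For $a>1$, formula (6) gives $m^2/(m-w)^2=a(s-1)/b$. So $w-m/2$ has the sign of

$$a(s-1)-4b=a^2+(b-1)a-4b.$$

This is also true for $a\le 1$, where both quantities are negative. The quadratic has one negative root and the positive root $a_1$. Hence

$$\operatorname{sign}(w-m/2)=\operatorname{sign}(a-a_1). \tag{14}$$

Next let $a>1$ and put $K(t)=\frac12+\sqrt{\frac14+bt(1+t)}$. By (12), $k=K(u_0)$ and $a=K(u_0)+bu_0$. Both $K(t)+bt$ and $K(t)+3t$ are strictly increasing for $t\ge 0$, and the latter equals $3$ at a unique $t^*\in(0,\frac23)$. By (10), the three numbers

$$-E,\qquad u_0-t^*,\qquad a-\big(K(t^*)+bt^*\big)$$

therefore have the same sign.

Inserting $K=3-3t$ into $K^2-K=bt(1+t)$ shows that $t^*$ solves $(b-9)t^2+(b+15)t-6=0$. Thus $1/t^*$ is one of the numbers $\big(b+15\pm\sqrt{b^2+54b+9}\,\big)/12$. The smaller is less than $1$, because the square root exceeds $b+3$. So the plus sign applies, and

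$$K(t^*)+bt^*=3+(b-3)t^*=3+\frac{12(b-3)}{b+15+\sqrt{b^2+54b+9}}=a_2.$$

The last equality follows by rationalizing the denominator if $b\ne 9$; for $b=9$ both sides equal $9/2$. Consequently

$$\operatorname{sign}(-E)=\operatorname{sign}(a-a_2),\qquad a>1. \tag{15}$$

The description of region (i) follows from (14). That of region (ii) follows from (14) and (15), since $w\ge m/2$ forces $a>1$.

For region (iii) it suffices, by (15), to show that $a>2$ and $w<m/2$ imply $E>0$. Under these assumptions $u_0<v_0<1$, while $(b-1)u_0+v_0=a-1>1$. Hence $b>1$, and so $S_3(w)<S_1(w)$. By Lemma 2 this means $E>0$. $\square$
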